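# Hedging Against Model Uncertainty Can Destabilize Residuals-Based Sample Average Approximation

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study how decisions in contextual stochastic optimization respond to changes in the fitted regression function. The model-uncertainty-aware residuals-based sample average approximation (MUR-SAA) of Tsang, Shehadeh, and Bayraksan minimizes the worst cost over a ball of regression functions. Under second-order growth with constant $\tau$, they show that a perturbation of size $\delta$ moves its solutions by $O(\sqrt{\delta/\tau})$. We determine how far this bound can be improved for two-stage linear programs with rational coefficients and random right-hand sides. With $d$ bounded first-stage variables, at most $N$ observations, and one ball of radius at most $r$ in a convex model class, the movement is $O(\delta+\min\{r,\sqrt{\delta/\tau},N^d\delta\})$. A $d$-item newsvendor with linear regression attains this order for all $N$ and all small $\delta$, $r$, and $\tau$. Thus the worst-case Lipschitz constant is bounded without hedging and has order $N^d$ at every positive radius. The lower bound extends to $p$-Wasserstein ambiguity sets with $p>1$, for which we improve the Hölder exponent from $1/(2p)$ to the optimal $1/2$. The instability also occurs with independent data. In a correctly specified Gaussian newsvendor with one covariate and symmetric costs, hedging causes no bias. Nevertheless, any fixed positive radius raises the regret from $O_P(1/N)$ to exact order $N^{-3/4}$.

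*Keywords:* Contextual stochastic optimization; Model uncertainty; Stability analysis; Lower bounds

## 1. Introduction

In a contextual stochastic optimization problem, a decision maker observes covariates $Z=z$ and then solves

$$\min_{x\in\mathcal X}\ \mathbb E[c(x,\xi)\mid Z=z].\tag{1}$$

Here $\mathcal X\subset\mathbb R^d$ is the feasible set, $\xi$ takes values in a closed convex set $\Xi\subseteq\mathbb R^{d_\xi}$, and $Z$ takes values in a compact set $\mathcal Z$. The conditional distribution is known only through data $\{(z^i,\xi^i)\}_{i=1}^N$.

The empirical residuals-based sample average approximation (ER-SAA) fits a regression function and adds its residuals to its prediction at $z$ (Kannan et al., 2025). Tsang et al. (2026) observe that the resulting decisions may be sensitive to the chosen regression model. Their remedy, MUR-SAA, takes the worst case over an ambiguity set of distributions on regression functions. It contains ER-SAA and residuals-based model averaging (ER-MA) as special cases. Under second-order growth, their Theorems 2 and 3 give square-root stability bounds for the solutions of ER-SAA and of MUR-SAA with a sample robust ambiguity set. For a $p$-Wasserstein set of fixed positive radius, their Theorem 4 gives the exponent $1/(2p)$. These bounds leave open whether hedging makes decisions more or less sensitive.

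Earlier stability theory does not settle this question. Römisch and Schultz (1993) prove Hölder continuity of solutions in a Wasserstein metric under strong convexity. Shapiro (1994) and Römisch and Schultz (1996) obtain Lipschitz estimates in distances that compare derivatives, under growth or strong convexity conditions. Römisch and Wets (2007) treat approximate solutions, and Pichler and Xu (2022) treat distributionally robust models. Square-root behavior is familiar in general parametric optimization (Bonnans and Shapiro, 2000). In statistics, Guo (2024) studies a related instability of maximin regression effects when groups are similar. We are not aware of earlier matching bounds in terms of sample size, dimension, and radius, or of the regret rate found here.

Our upper bounds adapt the decomposition argument of Cook et al. (1986) for linear programming sensitivity. Bounds independent of the number of scenarios are known for test sets and proximity in two-stage integer programs (Hemmecke and Schultz, 2003; Cslovjecsek et al., 2021). Our bound at radius zero is a continuous counterpart of those results and serves as the benchmark. The main new results are the lower bounds.

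### 1.1. Summary of main contributions

- For polyhedral costs, we prove an exchange inequality that bounds the movement of solutions without a growth condition. It shows that ER-SAA and ER-MA have Lipschitz constants independent of the data. Sample robust MUR-SAA with one nominal model and rational coefficients has constant $O(N^d)$ (Theorem 1).
- We construct a newsvendor problem that attains $N^d$, and we determine its sample robust modulus of continuity up to factors depending only on $d$. The lower bounds also hold for every Wasserstein order $p>1$ (Theorems 2 and 3).
- We show that worst-casing over a fixed set of model weights is Lipschitz uniformly in the data only if that set is a singleton (Proposition 2).
- In a symmetric Gaussian newsvendor with one covariate, we derive the limit law of the regret. Its order is $\sqrt{r_N}\,N^{-3/4}$ for convergent radii $r_N\gg N^{-1/2}$ (Theorem 4). At a fixed radius, no estimator of the population MUR policy has squared error of smaller order than $N^{-3/4}$ uniformly near this model (Theorem 5).

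### 1.2. Structure of the Paper

Section 2 states the models. Section 3 gives the deterministic bounds, and Section 4 gives the statistical results. Section 5 concludes. All proofs are in Appendix A.

### 1.3. Notation

We write $[N]=\{1,\dots,N\}$ and $t^+=\max\{t,0\}$. Unlabeled norms are Euclidean, $e_k$ is a standard basis vector, and $\|f\|_\infty=\sup_{z\in\mathcal Z}\|f(z)\|$. For sets, $D(S,T)=\sup_{s\in S}\operatorname{dist}(s,T)$ and $\mathbb H(S,T)=\max\{D(S,T),D(T,S)\}$. The standard normal density and distribution function are $\varphi$ and $\Phi$. The arrow $\Rightarrow$ denotes convergence in distribution. We set $a/0=\infty$ for $a>0$.

## 2. The MUR-SAA Model

### 2.1. Formulations

Let $\mathcal F$ be a closed convex set of continuous functions from $\mathcal Z$ to $\mathbb R^{d_\xi}$, with the uniform metric. This covers both the class of all continuous functions and linear regression. For $f\in\mathcal F$ and a new covariate $z$, define

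$$\xi^i(f)=\operatorname{proj}_\Xi\big(\xi^i+f(z)-f(z^i)\big),\qquad \widehat h_N(f;x)=\frac1N\sum_{i=1}^Nc\big(x,\xi^i(f)\big).$$

Since the projection is nonexpansive,

$$\|\xi^i(f)-\xi^i(f')\|\le2\|f-f'\|_\infty.\tag{2}$$

Fix nominal models $\widetilde f_1,\dots,\widetilde f_M\in\mathcal F$ and a probability vector $w$. We use the two ambiguity sets of Tsang et al. (2026).

**Definition 2.1** (Sample robust model). Given radii $r_m\ge0$, this model minimizes

$$F(x)=\sum_{m=1}^Mw_m\sup\big\{\widehat h_N(f;x):f\in\mathcal F,\ \|f-\widetilde f_m\|_\infty\le r_m\big\}$$

over $\mathcal X$. Two such models with the same weights are *$\delta$-close* if $\|\widetilde f_{1,m}-\widetilde f_{2,m}\|_\infty+|r_{1,m}-r_{2,m}|\le\delta$ for all $m$.

**Definition 2.2** ($p$-Wasserstein model). Given $p\in[1,\infty)$, $r\ge0$, and $\mathbb Q=\sum_mw_m\delta_{\widetilde f_m}$, this model minimizes

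$$F(x)=\sup\big\{\mathbb E_{\mathbb P}[\widehat h_N(f;x)]:W_p(\mathbb P,\mathbb Q)\le r\big\}$$

over $\mathcal X$. Here $\mathbb P$ ranges over distributions on $\mathcal F$, and $W_p$ is the $p$-Wasserstein distance. Two such models are *$\delta$-close* if $W_p(\mathbb Q_1,\mathbb Q_2)+|r_1-r_2|\le\delta$.

Zero radii give ER-MA, which is ER-SAA when $M=1$. We refer to the sample robust model as the case $p=\infty$.

Two models being compared always share the data and the covariate $z$. We denote their objectives by $F_1,F_2$ and their solution sets by $\mathcal X_1,\mathcal X_2$. The first model has *growth constant* $\tau\ge0$ if

$$F_1(x)\ge\min_{\mathcal X}F_1+\tau\operatorname{dist}(x,\mathcal X_1)^2\qquad\text{for all }x\in\mathcal X.$$

For $\tau=0$ this imposes no condition.

### 2.2. Polyhedral Costs

**Assumption 1.** The set $\mathcal X$ is a nonempty polytope, defined by finitely many inequalities with normals $g_l$. On $\mathcal X\times\Xi$,
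$$c(x,\xi)=\max_{k\in[K]}\{a_k^\top x+b_k^\top\xi+c_k\}.$$

We write $L=\max_k\|b_k\|$. By duality, the assumption covers two-stage linear programs with a bounded first stage, finite recourse value, and uncertainty only in the right-hand side. Tsang et al. (2026) use this class to illustrate their Lipschitz assumption. Their portfolio cost is bilinear and is not covered.

## 3. Quantitative Stability Analysis

### 3.1. Upper Bounds

Let $\mathcal R$ consist of all differences $a_k-a_{k'}$ and all normals $g_l$. Define

$$\kappa=2\max\big\{\|B^{-1}s\|:B\text{ is a nonsingular }d\times d\text{ matrix with rows in }\mathcal R,\ \|s\|_\infty\le1\big\}.\tag{3}$$

For $\beta\in\mathbb R^K$, put $\phi_\beta(x)=\max_k\{a_k^\top x+\beta_k\}$.

**Lemma 1.** *For any $x,y\in\mathcal X$ and $\eta\ge0$, there is a vector $u$ with $\|u\|\le\kappa\eta$ such that $x+u$ and $y-u$ belong to $\mathcal X$, and*

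$$\phi_\beta(y-u)+\phi_{\beta'}(x+u)\le\phi_\beta(x)+\phi_{\beta'}(y)\qquad\text{whenever }\|\beta-\beta'\|_\infty\le\eta.\tag{4}$$

The same $u$ works for all intercepts. We may therefore average (4) over scenarios and maximize it over regression functions. This gives the first two parts of Theorem 1.

**Theorem 1.** *Under Assumption 1, the following hold for two $\delta$-close models.*

*(i) If they are sample robust with all radii at most $r$, then $\mathbb H(\mathcal X_1,\mathcal X_2)\le\kappa L(2\delta+4r)$.*

*(ii) If they are sample robust with $M=1$, and the vectors $a_k$ and $g_l$ are rational, then $\mathbb H(\mathcal X_1,\mathcal X_2)\le CN^d\delta$. The constant $C$ depends only on $c$ and $\mathcal X$.*

*(iii) For every $p\in[1,\infty]$, we have $\sup_{\mathcal X}|F_1-F_2|\le2L\delta$. If the first model has growth constant $\tau>0$, then $D(\mathcal X_2,\mathcal X_1)\le2\sqrt{L\delta/\tau}$.*

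At $r=0$, part (i) removes both the square root and the growth condition from Theorem 2(ii) of Tsang et al. (2026) for polyhedral costs. For $p=\infty$, part (iii) is their Theorem 3 with a slightly smaller constant. For $1<p<\infty$, it improves the exponents in their Theorem 4 by using standard displacement interpolation in place of mixtures.

*Remark 1.* Robustifying each scenario separately, as in Kannan et al. (2024), does not cause the loss in part (ii). Replace the $i$th cost by its maximum over the points of $\Xi$ within distance $r$ of $\xi^i(f)$. This changes only the intercepts in $\phi_\beta$, and they remain $2L$-Lipschitz in $f$. Lemma 1 then gives the Lipschitz constant $2\kappa L$ at every radius.

### 3.2. Lower Bounds

The following problem attains all three bounds.

**Example 3.1** (Pooled newsvendor). There are $d$ items, with orders and demands measured as deviations from a base level. Let

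$$c(x,\xi)=\|x-\xi\|_1,\qquad\mathcal X=[-1,1]^d,\qquad\Xi=\mathbb R^d.$$

A covariate is a matrix $z\in[-1,1]^{d\times d}$ whose $j$th row contains the features of item $j$. The items share a coefficient vector, so $\mathcal F=\{f_\theta(z)=z\theta:\theta\in\mathbb R^d\}$ and $\|f_\theta\|_\infty=\sqrt d\,\|\theta\|_1$. ER-SAA returns coordinatewise medians, clipped to $[-1,1]$. Its solution set is therefore $2$-Lipschitz in the regression function.

In Theorem 2, we show that every positive radius can destroy this stability.

**Theorem 2.** *Consider Example 3.1 with $M=1$ and $p\in(1,\infty]$. Let $n\ge3$ be an integer, let $r>0$, and suppose*

$$0<\delta\le\frac{(1-1/p)\min\{r,1\}}{2dn^d}.$$

*There are $N=2n$ observations, a covariate $z$, and two nominal models at distance $\delta$ for which the two MUR-SAA problems of radius $r$ satisfy the following.*

*(i) Their solutions are unique and at least $n^d\delta/2$ apart.*

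*(ii) The first problem has growth constant $\min\{1/(3dn^dr),\,1/(2\sqrt d)\}$.*

*(iii) Any $(\delta/12)$-optimal solutions of the two problems are at least $n^d\delta/4$ apart.*

With three items and 100 observations, MUR-SAA can thus amplify a small model perturbation by a factor of at least 62,500. The factor for ER-SAA is at most 2.

The reason lies in the kinks of the objective. Averaging over scenarios produces kinks whose normals come from the fixed list $\mathcal R$. Maximizing over models adds kinks whose normals are differences of sample averages, and these can be almost linearly dependent. In the proof, the robust decision solves a linear system whose matrix is the transposed sample mean of the covariates.

We next combine the bounds. For Example 3.1, let $\omega_p(\delta,r,\tau,N)$ be the supremum of $D(\mathcal X_2,\mathcal X_1)$ over:

- all datasets with at most $N$ observations and all $z\in\mathcal Z$;
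- all $\delta$-close pairs of models of order $p$ with $M=1$ and radii at most $r$, the first having growth constant $\tau$.

**Theorem 3.** *For all $N\ge1$, $\delta\in(0,1]$, $r\in[0,1]$, and $\tau\in[0,1/(2\sqrt d)]$,*

$$\omega_\infty(\delta,r,\tau,N)\asymp\delta+\min\Big\{r,\ \sqrt{\delta/\tau},\ N^d\delta\Big\},\tag{5}$$

*where the constants in both directions depend only on $d$. For $1<p<\infty$, the same lower bound holds for $\omega_p$, with a constant depending on $d$ and $p$.*

Thus no term in (5) can be improved. In particular, for every $p>1$, the exponent $1/2$ is the best that holds uniformly over sample sizes and radii.

Example 3.1 uses linear regression. The square root is also necessary for the class of all continuous functions, in which Theorem 3 of Tsang et al. (2026) is stated. We show this with a reserve-sizing cost.

**Proposition 1.** *Let $c(x,\xi)=x+2(|\xi|-x)^+$, $\mathcal X=[0,2]$, $\Xi=\mathbb R$, and $\mathcal F=C([0,1])$. For every odd $N\ge5$, there are two sample robust models with $M=1$ and radius $1/N$ that are $N^{-2}$-close and have unique solutions at distance $1/N$. The first has growth constant $1/4$.*

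One might try to avoid instability by keeping the candidate models fixed and hedging only over their weights. Proposition 2 rules this out. It covers, for example, every nontrivial divergence ball around fixed reference weights.

**Proposition 2.** *Let $c(x,\xi)=|x-\xi|$, $\mathcal X=[-1,1]$, $\Xi=\mathbb R$, and $\mathcal F=C([0,1])$. Fix a nonempty closed set $\mathcal W$ of probability vectors in $\mathbb R^M$, and consider*

$$\min_{x\in\mathcal X}\max_{w\in\mathcal W}\sum_{m=1}^Mw_m\widehat h_N(f_m;x).$$

*Its solution set is Lipschitz in $(f_1,\dots,f_M)$, uniformly over datasets and $z$, if and only if $\mathcal W$ is a singleton. Otherwise, for all large even $N$, a perturbation of size $O(1/N)$ can move a unique solution by $1$.*

## 4. Asymptotic Properties

The data in Section 3.2 were chosen adversarially. We now show that the same mechanism changes the convergence rate under independent sampling.

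### 4.1. The Regret of MUR-SAA

**Example 4.1** (Gaussian newsvendor). Let $\xi=\theta^\star Z+\varepsilon$, where $Z$ is uniform on $[-1,1]$ and $\varepsilon$ is an independent standard normal variable. The cost is $|x-\xi|$, with $\Xi=\mathbb R$ and $\mathcal X=[-|\theta^\star|-1,|\theta^\star|+1]$. The class $\mathcal F$ consists of the functions $z\mapsto\theta z$. From $N$ independent observations, compute the least-squares slope $\widehat\theta_N$. Let $\widehat x_N(z)$ be any measurable selection of solutions of the sample robust model centered at $\widehat\theta_N$ with deterministic radius $r_N$.

The optimal decision in (1) is $\theta^\star z$. With $\ell(y)=\mathbb E|\varepsilon-y|$, the regret averaged over a new covariate is

$$R_N=\frac12\int_{-1}^1\big[\ell(\widehat x_N(z)-\theta^\star z)-\ell(0)\big]\,dz.$$

This example is favorable to hedging. The population objective $\max_{|\theta-\theta^\star|\le r}\mathbb E|\xi+\theta(z-Z)-x|$ is strictly convex in $x$ and symmetric about $\theta^\star z$. Its solution is therefore exactly optimal at every radius, and all regret comes from sampling noise.

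**Theorem 4.** *In Example 4.1, the following hold.*

*(i) If $r_N=O(N^{-1/2})$, which includes ER-SAA, then $R_N=O_P(1/N)$.*

*(ii) If $r_N\to r_0\in[0,\infty)$ and $\sqrt N\,r_N\to\infty$, then*

$$\frac{N^{3/4}}{\sqrt{r_N}}\,R_N\Rightarrow\frac{\varphi(0)}6\Big(\frac{\sigma|G|}q\Big)^{3/2},\qquad\frac{N^{1/4}}{\sqrt{r_N}}\sup_{|z|\le1}|\widehat x_N(z)-\theta^\star z|\Rightarrow\frac12\Big(\frac{\sigma|G|}q\Big)^{1/2}.$$

*Here $G$ is standard normal, $q=\mathbb E\varphi(r_0Z)$, and $\sigma>0$ is the standard deviation of the variable in (A.4). For $r_0=0$, $\sigma^2=\frac43(1-2/\pi)$.*

The consistency theorem of Tsang et al. (2026) allows any radius tending to zero. Theorem 4 shows that preserving the rate of ER-SAA can require $r_N=O(N^{-1/2})$, even without bias. The second limit shows that square-root amplification occurs on typical samples.

The loss comes from covariates near their mean. There the cost curves of the two extreme regression models cross at a small angle, so a small sampling error in their heights moves the crossing far.

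### 4.2. A Lower Bound for All Estimators

A different estimator cannot repair the rate if its target is the robust policy itself. Keep the distributions of $Z$ and $\varepsilon$, but let $\xi=f(Z)+\varepsilon$, so that linear regression may be misspecified. The population least-squares slope is $\theta(f)=3\mathbb E[Zf(Z)]$. The population MUR policy is

$$x_r^f(z)=\arg\min_{|x|\le1}\ \max_{|\theta-\theta(f)|\le r}\mathbb E\,|\xi+\theta(z-Z)-x|.$$

For functions on $[-1,1]$, write $\|y\|_2^2=\mathbb E[y(Z)^2]$.

**Theorem 5.** *For every $r>0$, there are a smooth function $g$ and a constant $c_r>0$ such that, for all large $N$, every estimator $\widetilde x_N(\cdot)$ based on $N$ independent observations satisfies*

$$\max_{f\in\{0,\ g/\sqrt N\}}\ \mathbb P_f\Big(\|\widetilde x_N-x_r^f\|_2^2\ge c_rN^{-3/4}\Big)\ge\frac14.$$

The true optimal policies in these two models differ by only $O(1/N)$ in squared norm. The slower rate is thus introduced by the robust criterion.

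## 5. Conclusion

For two-stage linear programs with random right-hand sides, ER-SAA and ER-MA are more stable than the square-root bounds suggest. MUR-SAA is not: the square root is necessary, and its Lipschitz constant can grow like $N^d$. The optimal value remains Lipschitz throughout, so monitoring that value will not reveal the instability.

Several questions remain open. We have not determined the full modulus for finite Wasserstein orders $p>1$. Our statistical results concern one covariate, and the rate may differ with several. Our deterministic bounds do not cover random technology matrices.

## Appendix A. Mathematical Proofs

### Appendix A.1. Proof of Lemma 1

*Proof.* Define a polyhedron $\Pi$ in the variable $u$ by imposing one constraint for each $a\in\mathcal R$:

$$\begin{cases}a^\top u\ge2\eta&\text{if }a^\top(y-x)>2\eta,\\ a^\top u\le-2\eta&\text{if }a^\top(y-x)<-2\eta,\\ a^\top u=a^\top(y-x)&\text{otherwise.}\end{cases}$$

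Then $y-x\in\Pi$. Since $\mathcal X$ is bounded, $\mathcal R$ spans $\mathbb R^d$, so $\Pi$ contains no line. By the Minkowski–Weyl theorem, $y-x=u+v$, where $u$ is a convex combination of vertices of $\Pi$ and $v$ lies in its recession cone. Each vertex solves a nonsingular system with rows in $\mathcal R$ and right-hand sides bounded by $2\eta$. Hence $\|u\|\le\kappa\eta$. The form of the recession cone gives, for every $a\in\mathcal R$,

$$a^\top v>0\ \text{ implies }\ a^\top u\ge2\eta,\qquad a^\top v<0\ \text{ implies }\ a^\top u\le-2\eta.\tag{A.1}$$

In particular, $g_l^\top u$ and $g_l^\top v$ both lie between $0$ and $g_l^\top(y-x)$. Thus $x+u$ and $x+v=y-u$ belong to $\mathcal X$.

Let $k$ attain $\phi_\beta(x+v)$ and let $k'$ attain $\phi_{\beta'}(x+u)$. Denote the sum of these two values by $T$, and put $a=a_k-a_{k'}$. If $a^\top v\le0$, use piece $k$ at $x$ and piece $k'$ at $y$ to obtain

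$$\phi_\beta(x)+\phi_{\beta'}(y)\ge T-a^\top v\ge T.$$

Otherwise, use piece $k'$ at $x$ and piece $k$ at $y$. By (A.1),

$$\phi_\beta(x)+\phi_{\beta'}(y)\ge T+a^\top u+(\beta'_k-\beta_k)+(\beta_{k'}-\beta'_{k'})\ge T.\qquad\square$$

### Appendix A.2. Proof of Theorem 1

*Proof.* We first prove part (i). Take $x\in\mathcal X_1$ and $y\in\mathcal X_2$, and apply Lemma 1 with $\eta=L(2\delta+4r)$. If $f$ and $f'$ belong to the $m$th balls of the two models, then $\|f-f'\|_\infty\le\delta+2r$. By (2), the intercepts $b_k^\top\xi^i(f)+c_k$ and $b_k^\top\xi^i(f')+c_k$ differ by at most $\eta$. Averaging (4) over $i$ gives

$$\widehat h_N(f;y-u)+\widehat h_N(f';x+u)\le\widehat h_N(f;x)+\widehat h_N(f';y).$$

Take suprema over $f$ and $f'$, and sum with weights $w_m$. This yields

$$F_1(y-u)+F_2(x+u)\le F_1(x)+F_2(y).\tag{A.2}$$

Since $x$ and $y$ are optimal, $y-u\in\mathcal X_1$ and $x+u\in\mathcal X_2$. The claim follows.

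Next, we prove part (ii). The two balls are within Hausdorff distance $\delta$. Indeed, a point of the second ball is within $r_1+\delta$ of the first center. By convexity of $\mathcal F$, moving it at most $\delta$ toward that center puts it in the first ball. The reverse direction is symmetric.

For $\mathbf k\in[K]^N$, let $\bar a_{\mathbf k}=N^{-1}\sum_ia_{k_i}$. Let $\beta_j(\mathbf k)$ be the supremum of $N^{-1}\sum_i(b_{k_i}^\top\xi^i(f)+c_{k_i})$ over the $j$th ball. Interchanging suprema gives

$$F_j(x)=\max_{\mathbf k}\{\bar a_{\mathbf k}^\top x+\beta_j(\mathbf k)\},\qquad\|\beta_1-\beta_2\|_\infty\le2L\delta.$$

Lemma 1, applied to the slopes $\bar a_{\mathbf k}$, gives (A.2) with $\|u\|\le2L\delta\kappa_N$. Here $\kappa_N$ is the constant (3) for these slopes.

Let $Q$ be a common denominator of the entries of all $a_k$ and $g_l$. Every matrix $B$ in the definition of $\kappa_N$ has entries in $(NQ)^{-1}\mathbb Z$, bounded independently of $N$. Its cofactors are therefore bounded, and $|\det B|\ge(NQ)^{-d}$. Cramer's rule gives $\kappa_N=O(N^d)$.

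Finally, we prove part (iii). By (2), $\widehat h_N$ is $2L$-Lipschitz in $f$. For $p=\infty$, the Hausdorff bound on the balls gives $|F_1-F_2|\le2L\delta$.

For finite $p$, let $\mathbb P$ belong to the second ambiguity set, and put $t=W_p(\mathbb P,\mathbb Q_1)\le r_1+\delta$. If $t\le r_1$, it also belongs to the first. Otherwise, take an optimal coupling $(f,f_0)$ of $\mathbb P$ and $\mathbb Q_1$, and set $f'=f_0+(r_1/t)(f-f_0)\in\mathcal F$. The law of $f'$ belongs to the first ambiguity set, and $\mathbb E\|f-f'\|_\infty\le t-r_1\le\delta$. By symmetry, $|F_1-F_2|\le2L\delta$ again.

In both cases, every $y\in\mathcal X_2$ satisfies $\tau\operatorname{dist}(y,\mathcal X_1)^2\le F_1(y)-\min_{\mathcal X}F_1\le4L\delta$. $\square$

### Appendix A.3. Proof of Theorem 2

*Proof.* Put $\lambda=1-1/p$, $\rho=r/\sqrt d$, and $\gamma=\delta/\sqrt d$. Let $A$ be the $d\times d$ matrix with $1/n$ on the diagonal, $-1$ on the superdiagonal, and zeros elsewhere. Each of these numbers is an average of $2n$ signs. We can therefore choose $z^1,\dots,z^N\in\{-1,1\}^{d\times d}$ with $N^{-1}\sum_i(z^i)^\top=A$.

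Set $z=0$ and $\xi^i=0$ for all $i$. Then

$$\widehat h_N(f_\theta;x)=\frac1N\sum_i\|x+z^i\theta\|_1.$$

Let $S=N^{-1}\sum_i(z^i)^\top z^i$. Its entries have absolute value at most $d$, and its diagonal entries equal $d$.

*Step 1: the robust objective.* For $t\ge0$,

$$|x_j+(z^i\theta)_j\pm tz^i_{jk}|\ge t\pm z^i_{jk}\big(x_j+(z^i\theta)_j\big),$$

with equality if $t\ge\|x\|_\infty+\|\theta\|_1$. A convex function attains its maximum over the $\ell_1$ ball of radius $t$ about $\theta$ at a vertex $\theta\pm te_k$. Summing over $j$ and averaging over $i$ therefore gives

$$\max_{\|\theta'-\theta\|_1\le t}\widehat h_N(f_{\theta'};x)\ge dt+\|Ax+S\theta\|_\infty,$$

with equality under the same condition. We claim that the objective centered at $f_\theta$ satisfies

$$F(x)\ge d\rho+\|Ax+S\theta\|_\infty,\quad\text{with equality if }\|x\|_\infty+\|\theta\|_1\le\lambda\rho.\tag{A.3}$$

For $p=\infty$, take $t=\rho$. For finite $p$, point masses give the inequality. To prove equality, let $\theta'$ have any distribution in the ambiguity set, and put $T=\|\theta'-\theta\|_1$. Then $\mathbb ET^p\le\rho^p$ and

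$$\widehat h_N(f_{\theta'};x)\le d\max\{T,\lambda\rho\}+\|Ax+S\theta\|_\infty.$$

Young's inequality gives $\max\{T,\lambda\rho\}\le\lambda\rho+T^p/(p\rho^{p-1})$. The right side has expectation at most $\rho$, which proves (A.3).

*Step 2: the solutions.* The matrix $A^{-1}$ is upper triangular, with $(A^{-1})_{jk}=n^{k-j+1}$ for $k\ge j$. Since $n\ge3$, we have $\sum_{k=1}^{d-1}n^k\le n^d/2$. Every row sum of $A^{-1}$ is thus at most $\frac32n^d$.

Use the centers $\theta=0$ and $\theta=\gamma e_d$, whose regression functions are at distance $\delta$. Put $x^\circ=-\gamma A^{-1}Se_d$. Then

$$|x^\circ_1|\ge\gamma d\Big(n^d-\sum_{k=1}^{d-1}n^k\Big)\ge\frac{n^d\delta}2,\qquad\|x^\circ\|_\infty+\gamma\le2\gamma dn^d\le\min\{\lambda\rho,1\}.$$

By (A.3), the unique solutions are $0$ and $x^\circ$, both with value $d\rho$. This proves (i).

Also by (A.3), a $(\delta/12)$-optimal solution is within $\frac32n^d\delta/12=n^d\delta/8$ of the exact solution in every coordinate. Comparing first coordinates proves (iii).

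*Step 3: growth.* If $\|x\|\le2d\rho$, then

$$F_1(x)-d\rho\ge\|Ax\|_\infty\ge\frac{2\|x\|}{3\sqrt d\,n^d}\ge\frac{\|x\|^2}{3dn^dr}.$$

For the remaining $x\in\mathcal X$, use $F_1(x)\ge\widehat h_N(f_0;x)=\|x\|_1$. This gives $F_1(x)-d\rho\ge\|x\|/2\ge\|x\|^2/(2\sqrt d)$, which proves (ii). $\square$

### Appendix A.4. Proof of Theorem 3

*Proof.* The upper bound follows by taking the smallest of the three bounds in Theorem 1.

For the lower bound, first take radius zero and $z=0$. Use one observation, with $\xi^1=0$ and $z^1$ the all-ones matrix. The centers $0$ and $(\delta/\sqrt d)e_d$ give solutions at distance $\delta$. The first objective is $\|x\|_1\ge\|x\|^2$ on $\mathcal X$. Hence $\omega_p\ge\delta$.

Now let $\mu=\min\{r,\sqrt{\delta/\tau},N^d\delta\}$, $\lambda=1-1/p$, and $C_1=3d2^d/\lambda$. If $\mu<3^dC_1\delta$, the preceding bound suffices. Otherwise, let $n\ge3$ be the largest integer with $C_1n^d\delta\le\mu$, and set $r'=2dn^d\delta/\lambda$. Then $2n\le N$, $r'\le r\le1$, and

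$$\frac1{3dn^dr'}=\frac{\lambda\delta}{6d^2(n^d\delta)^2}\ge\frac\delta{\mu^2}\ge\tau.$$

Theorem 2 with radius $r'$ therefore supplies an admissible pair. By maximality of $n$, we have $C_1(2n)^d\delta>\mu$. Hence $\omega_p\ge n^d\delta/2\ge\mu/(2^{d+1}C_1)$. $\square$

### Appendix A.5. Proof of Proposition 1

*Proof.* Write $N=2n+1$ and $r=1/N$. Choose distinct points $z,z^1,\dots,z^N$. Let $n+1$ of the responses equal $1$ and the other $n$ equal $-1$. For $t\in\{0,N^{-2}\}$, take a nominal function of uniform norm $t$ that equals $-t$ at $z$ and zero at every $z^i$.

A continuous perturbation can take arbitrary values in $[-r,r]$ at these points. By convexity, its worst value at $z$ is $\pm r$. Its worst value at $z^i$ increases the absolute value of scenario $i$ by $r$. Thus $F(1+y)=1+y+\frac2N\max\{U,V\}$, where

$$U=(n+1)(2r-t-y)^++n(t-y)^+,\qquad V=(n+1)(-t-y)^++n(2r+t-y)^+.$$

For $t=0$, we have $U\ge V$. The objective has slopes $-1$, $-1/N$, and $1$, with breakpoints $y=0$ and $y=2r$. Its unique minimizer is $y=2r$. At distance $s\le2$ from this minimizer, the excess cost is at least $\max\{rs,s-2r\}$. This is at least $s^2/4$, as one checks separately for $s\le4r$ and $s\ge4r$.

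For $t=N^{-2}$ and $y$ near $r$, we have $U-V=r-y$. The slope changes from $-1/N$ to $1/N$ at $y=r$. By convexity, this is the unique minimizer. $\square$

### Appendix A.6. Proof of Proposition 2

*Proof.* The singleton case follows from Theorem 1(i) with $r=0$.

Otherwise, choose $w,w'\in\mathcal W$, an index $j$, and positive integers $a<b$ with $w_j<a/b<w'_j$. The integer vector $k=be_j-a\mathbf 1$ satisfies $w^\top k<0<(w')^\top k$ and $\|k\|_\infty\le b$.

Let $N=2n$ with $n\ge b$. Take distinct points $z,z^1,\dots,z^N$ and zero responses. For $t\in\{0,1\}$, put $B_m=2-tk_m/n\ge1$. Let $f_m(z)=0$. Let $f_m(z^i)=B_m$ for $i\le n+k_m$ and $f_m(z^i)=-B_m$ otherwise. Interpolate linearly between these points and extend by constants. The two candidate lists, for $t=0$ and $t=1$, differ by at most $b/n$.

For $x\in[-1,1]$,

$$\widehat h_N(f_m;x)=B_m+\frac{k_mx}n=2+\frac{k_m(x-t)}n.$$

The robust objective equals $2$ at $x=t$ and exceeds $2$ elsewhere. Its unique minimizer is therefore $t$. $\square$

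### Appendix A.7. Proof of Theorem 4

We first prove a deterministic lemma. Let $r=r_N\to r_0<\infty$ and $H(t)=\mathbb E|\varepsilon-rZ-t|$, suppressing the dependence on $N$. The function $H$ is even, and $H''(t)=2\mathbb E\varphi(t+rZ)>0$. There is thus a constant $m>0$, independent of $N$, such that $H''(t)\ge m$ for $|t|\le\max\{1,2r\}$. As before, $q=\mathbb E\varphi(r_0Z)$.

**Lemma 2.** *For each $N$, let $H_+$ and $H_-$ be convex functions whose one-sided derivatives are everywhere within $E_N$ of $H'$, where $E_N\to0$. Put $\Gamma=H_+(0)-H_-(0)$. For $|z|\le1$, let $y(z)$ be any minimizer over $\mathbb R$ of*

$$\max\{H_+(y-rz),\,H_-(y+rz)\}.$$

*Then $\|y\|_\infty\le r+O(E_N)$. If also $r>0$ and $\Gamma/r^2\to0$, then*

$$\|y\|_\infty=(1+o(1))\sqrt{\frac{|\Gamma|}{4q}}+O(E_N),\qquad\|y\|_2=(1+o(1))\frac{(|\Gamma|/q)^{3/4}}{\sqrt{6r}}+O(E_N).$$

*Once $E_N\le m$, each $O(E_N)$ term is at most $2E_N/m$ in absolute value.*

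*Proof.* Let $e=E_N/m\le1$, and first suppose $a=rz\ge0$. The function $K_a(y)=H(y+a)-H(y-a)$ is odd and has derivative at least $2am$ on $[-a,a]$. Let $\bar y(a)$ be the point of $[-a,a]$ at which $K_a$ is closest to $\Gamma$. We claim that $|y(z)-\bar y(a)|\le2e$.

Both $H_+$ and $H_-$ are strictly increasing on $(e,\infty)$. Hence $y(z)\le a+e$, which gives $y(z)\le\bar y+2e$ whenever $\bar y+e\ge a$.

If instead $\bar y+e<a$, then $K_a(\bar y)\ge\Gamma$. For any $y'\in(\bar y+e,a)$,

$$H_-(y'+a)-H_+(y'-a)\ge K_a(y')-\Gamma-2aE_N>0.$$

Near $y'$, the objective therefore equals $H_-(\,\cdot+a)$, which is strictly increasing because $y'+a>e$. Convexity gives $y(z)\le\bar y+e$.

The lower bound on $y(z)$ follows by replacing $H_\pm(t)$ with $H_\mp(-t)$. This proves the claim. Exchanging $H_+$ and $H_-$ handles $z<0$. Thus $|y(z)|$ is within $2e$ of $|\bar y(r|z|)|\le r$ for every $z$, which proves the first assertion.

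Since $K_a(y)=\int_0^y\int_{-a}^aH''(s+t)\,dt\,ds$, for $a>0$ we have

$$|\bar y(a)|=\min\Big\{a,\frac{|\Gamma|}{2a\chi_a}\Big\},$$

where $\chi_a$ lies between the minimum and maximum of $H''$ on $[-2a,2a]$. If $\Gamma=0$, there is nothing more to prove. Otherwise, substitute $a=s\sqrt{|\Gamma|}$. The range of $s$ is $(0,r/\sqrt{|\Gamma|}\,]$, whose right endpoint tends to infinity.

The rescaled function $|\bar y|/\sqrt{|\Gamma|}$ converges to $\min\{s,1/(4qs)\}$ uniformly for bounded $s$. It is dominated by $\min\{s,1/(2ms)\}$. Its supremum therefore tends to $(4q)^{-1/2}$, and the integral of its square tends to

$$\int_0^\infty\min\Big\{s,\frac1{4qs}\Big\}^2ds=\frac1{6q^{3/2}}.$$

Finally, $\mathbb E[\bar y(r|Z|)^2]=r^{-1}\int_0^r\bar y(a)^2\,da$. The triangle inequality completes the proof. $\square$

*Proof of Theorem 4.* Put $\Delta=\widehat\theta_N-\theta^\star$, and let $\mathbb G_N$ be the empirical process of the pairs $(z^i,\varepsilon^i)$. Since $\mathbb EZ^2=1/3$,

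$$\sqrt N\,\Delta=\mathbb G_N(3Z\varepsilon)+o_P(1).$$

By convexity, the worst slope is $\widehat\theta_N\pm r$. With $x=\widehat\theta_Nz+y$, the objective has the form in Lemma 2 for

$$H_\pm(t)=\frac1N\sum_{i=1}^N|\varepsilon^i-(\Delta\pm r)z^i-t|.$$

The one-sided derivatives of $H_\pm$ are twice the empirical probabilities of half-planes, minus one. Half-planes form a VC class, and hence a Donsker class (van der Vaart, 1998, Chapter 19). Also, $\mathbb E\Phi(t+(\Delta\pm r)Z)$ is within $|\Delta|$ of $\mathbb E\Phi(t+rZ)$, by symmetry of $Z$. We may therefore take $E_N=O_P(N^{-1/2})$.

We next find the limit of $\Gamma$. Let $g_t=-Z\operatorname{sgn}(\varepsilon-tZ)$ and

$$\nu(t)=\mathbb Eg_t=\mathbb E[Z(2\Phi(tZ)-1)].$$

The function $\nu$ is odd, with positive derivative $\nu'(t)=2\mathbb E[Z^2\varphi(tZ)]$ and bounded second derivative. Integrating the derivative of the absolute value gives

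$$\frac{\sqrt N\,\Gamma}r=\int_{-1}^1\big[\mathbb G_Ng_{\Delta+rs}+\sqrt N\,\nu(\Delta+rs)\big]\,ds.$$

The class $\{g_t\}$ is a bounded VC class, and $t\mapsto g_t$ is uniformly continuous in $L^2$. By asymptotic equicontinuity, replacing $g_{\Delta+rs}$ with $g_{r_0s}$ changes the first integral by $o_P(1)$. Taylor expansion and oddness show that the second integral equals $\sqrt N\Delta\int_{-1}^1\nu'(r_0s)\,ds+o_P(1)$. Hence $\sqrt N\,\Gamma/r=\mathbb G_N\psi+o_P(1)\Rightarrow\sigma G$, where

$$\psi=\int_{-1}^1\big[g_{r_0s}+3\nu'(r_0s)Z\varepsilon\big]\,ds.\tag{A.4}$$

This is a bounded variable plus a positive multiple of the unbounded variable $Z\varepsilon$, so $\sigma>0$. For $r_0=0$, it equals $2Z(\sqrt{2/\pi}\,\varepsilon-\operatorname{sgn}\varepsilon)$, which has variance $\frac43(1-2/\pi)$.

Lemma 2 applies in probability, by passing to almost surely convergent subsequences. In case (i), it gives $\|y\|_\infty=O_P(N^{-1/2})$. In case (ii), $\Gamma/r^2=O_P(1/(r\sqrt N))=o_P(1)$, so both expansions apply. In either case $\|y\|_\infty=o_P(1)$, and the constraint $x\in\mathcal X$ is inactive for all $z$ with probability tending to one.

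On that event, $\widehat x_N(z)-\theta^\star z=y(z)+\Delta z$. Moreover, $\ell(t)-\ell(0)=\varphi(0)t^2(1+O(t^2))$ as $t\to0$. This proves (i).

In case (ii), $N^{-1/2}$ is negligible relative to both $r^{1/2}N^{-1/4}$ and $r^{1/4}N^{-3/8}$. The terms $\Delta z$ and $O(E_N)$ therefore do not affect the limits. Substituting $\sqrt N\,\Gamma/r\Rightarrow\sigma G$ into the two expansions proves (ii). $\square$

### Appendix A.8. Proof of Theorem 5

*Proof.* Let $\zeta(z)=\ell'(rz)=2\Phi(rz)-1$, and put $g(z)=\zeta(z)-3z\,\mathbb E[Z\zeta(Z)]$. Since $\zeta$ is not linear,

$$\mathbb E[Zg(Z)]=0,\qquad0<\|g\|_2^2=\mathbb E[g(Z)\zeta(Z)]\le1.$$

Both $f_0=0$ and $f_1=g/\sqrt N$ have population slope zero, and $x_r^{f_0}=0$.

For $f_1$, apply Lemma 2 to $H_\pm(t)=\mathbb E|\varepsilon+f_1(Z)\mp rZ-t|$. Since $\ell''$ is bounded, $E_N=O(N^{-1/2})$ and

$$\Gamma=\mathbb E\big[\ell(rZ-f_1(Z))-\ell(rZ+f_1(Z))\big]=-\frac{2\|g\|_2^2}{\sqrt N}+O(1/N).$$

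The lemma shows that the constraint $|x|\le1$ is eventually inactive. It also gives $\|x_r^{f_1}-x_r^{f_0}\|_2^2\ge4c_rN^{-3/4}$ for some $c_r>0$ and all large $N$.

The Kullback–Leibler divergence between the two sample distributions is $\|g\|_2^2/2\le1/2$. By Pinsker's inequality, their total variation distance is at most $1/2$. We conclude by Le Cam's two-point argument (Tsybakov, 2009, Chapter 2). The events $\{\|\widetilde x_N-x_r^{f_j}\|_2^2<c_rN^{-3/4}\}$ for $j=0,1$ are disjoint. Their probabilities under the respective models therefore sum to at most $3/2$, and one of them is at most $3/4$. $\square$
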